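# Counting and sampling the hypothesis lattice bounded by a bottom clause

Claude

*Autonomous unpublished manuscript*

**Abstract** ILP systems such as Progol form hypotheses by selecting literals from a bottom clause and splitting their variables. These hypotheses, each taken with its selection of literals, are known to form a lattice. However, it has not been determined whether the size of this lattice can be estimated, or a uniformly random element drawn, in polynomial time. We show that both are possible for every flattened bottom clause, with no bound on arity or on the number of occurrences of a variable. Firstly, we prove a Lee–Yang theorem: the polynomial which counts the hypotheses has no zeros in a polydisc whose radii grow with the sharing of variables. Secondly, we derive a deterministic fully polynomial approximation scheme for the size of the lattice, although the exact size is #P-hard to compute. Thirdly, we give an exactly uniform sampler which runs in expected polynomial time. These results concern the full lattice and its intervals. Approximate counting becomes NP-hard under a certain fixed set of mode declarations, and also when a bound on clause length is part of the input.

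**Keywords** Subsumption relative to a bottom clause · Variable splitting · Uniform sampling · Approximate counting · Bell numbers · Lee–Yang theorem

## 1 Introduction

Progol (Muggleton 1995) and related ILP systems search among the generalisations of a bottom clause. A generalisation keeps some of the literals and may split each variable into several. Tamaddoni-Nezhad and Muggleton (2009) showed that these generalisations form a lattice. They suggested that its complexity could be analysed through partition lattices, and left that analysis open. They also proposed the lattice as a setting for stochastic search, which may start anywhere in the space. This leads to the question studied here. *How many hypotheses does a given bottom clause bound, and can one of them be drawn uniformly at random?*

Without variable splitting there are $2^n$ hypotheses for $n$ body literals, and $n$ coin tosses produce a sample. With splitting, the choices of literals become dependent. Keeping one literal increases the number of ways to split its variables, which favours keeping the other literals that contain them. Attractive interactions of this kind can produce phase transitions and slow random walks.

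We show that this never happens in the lattice bounded by a flattened bottom clause. Its size can be approximated deterministically within a factor $e^{\pm\varepsilon}$ in time polynomial in the input and $1/\varepsilon$ (Theorem 4). An exactly uniform hypothesis can be drawn using an expected $O(n\log|\mathcal L_\bot|)$ single-literal updates, where $\mathcal L_\bot$ is the lattice (Theorem 6). Both results come from a theorem on complex zeros (Theorem 3). They extend to every interval of the lattice and to one simple kind of mode declaration. Under standard complexity assumptions they do not extend to arbitrary mode declarations (Theorem 7).

Section 2 fixes the notation, and Sect. 3 treats exact counting. The zeros of the counting polynomial are located in Sect. 4. Sections 5 and 6 give the approximation scheme and the sampler. Mode declarations and length bounds are considered in Sect. 7. Earlier work is compared in Sect. 8, and conclusions follow in Sect. 9.

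## 2 Preliminaries

We use the usual terminology of ILP and write $[n]=\{1,\dots,n\}$.

**Definition 1 (Bottom clause)** A *bottom clause* is an ordered definite clause $\bot = L_0\leftarrow L_1,\dots,L_n$ all of whose arguments are variables. A *position* is an argument place of one of its literals. For a variable $u$, let $d_u$ be the number of positions holding $u$, and let $a_{ui}$ be the number of these in $L_i$. The *size* $N$ of $\bot$ is its number of literals plus its number of positions.

Thus $\bot$ is flattened. Constants which are never generalised can be treated as part of the predicate symbol.

**Definition 2 ($\mathcal L_\bot$)** A *hypothesis* is a pair $(K,\pi)$. Here $K\subseteq[n]$, and $\pi$ is a partition of the positions of $L_0$ and of the $L_i$ with $i\in K$, such that positions in the same block hold the same variable of $\bot$. The pair denotes the clause with these literals and one variable for each block. We write $(K,\pi)\succeq_\bot(K',\pi')$ if $K\subseteq K'$ and every block of $\pi$ lies in a block of $\pi'$. The set of hypotheses is $\mathcal L_\bot$.

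*Remark 1* Apart from the requirement that the head be present, this is the lattice of Tamaddoni-Nezhad and Muggleton (2009) in its atomic representation (their Definition 27). A hypothesis records which literals of $\bot$ it selects, so two hypotheses can denote the same clause. We count hypotheses throughout. If the predicate symbols of $\bot$ are pairwise distinct, different hypotheses are inequivalent even under $\theta$-subsumption.

The following remarks collect the standard facts that we need.

*Remark 2* The Bell number $B_k$ counts the partitions of a $k$-element set. For $k\ge1$ we have $B_{k-1}\le B_k\le kB_{k-1}$. Dobiński's formula states that $B_k=e^{-1}\sum_{j\ge0}j^k/j!$. By the Cauchy–Schwarz inequality, $B_{k+1}/B_k$ is therefore non-decreasing.

*Remark 3* (a) Let $Q$ be a symmetric polynomial of degree at most one in each indeterminate, and let $z_1,\dots,z_d$ lie in an open disc. The Grace–Walsh–Szegő theorem gives a point $z$ of that disc with $Q(z_1,\dots,z_d)=Q(z,\dots,z)$ (Rahman and Schmeisser 2002).

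(b) If $g$ is analytic in the open unit disc and $\operatorname{Re}g\ge0$, then $|g'(0)|\le2\operatorname{Re}g(0)$ (Carathéodory's inequality).

*Remark 4* Let $P$ be a finite reversible Markov chain with non-negative eigenvalues and positive stationary distribution $\mu$. Its *spectral gap* is the largest $\gamma$ such that, for all $f$,
$$\gamma\operatorname{Var}_\mu f\le\tfrac12\sum_{A,A'}\mu(A)P(A,A')\,(f(A)-f(A'))^2 .$$
After $T$ steps from any state, the total variation distance from $\mu$ is at most $\frac12(\min\mu)^{-1/2}e^{-\gamma T}$ (Levin and Peres 2017).

## 3 The size of the lattice

In this section we express $|\mathcal L_\bot|$ as a value of a polynomial and show that computing it exactly is hard. It is convenient to group hypotheses by the literals which they omit.

**Definition 3 (Counting polynomial)** For $A\subseteq[n]$ let $a_u(A)=\sum_{i\in A}a_{ui}$, and let
$$W(A)=\prod_u B_{d_u-a_u(A)},\qquad Z_\bot(x_1,\dots,x_n)=\sum_{A\subseteq[n]}W(A)\prod_{i\in A}x_i .$$

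**Proposition 1** *There are $W(A)$ hypotheses with $K=[n]\setminus A$. Hence $|\mathcal L_\bot|=Z_\bot(1,\dots,1)$ and $2^n\le|\mathcal L_\bot|\le2^nN^N$.*

*Proof* The $d_u-a_u(A)$ remaining positions of each variable $u$ are partitioned independently. □

*Example 1* For $\bot=p(X)\leftarrow q(X,Y),q(Y,X)$ we have $Z_\bot=10+2x_1+2x_2+x_1x_2$, so there are 15 hypotheses. The half-adder bottom clause of Tamaddoni-Nezhad and Muggleton (2009, Example 2) has eight body literals and two variables, which occur 13 and 15 times. It bounds 256 hypotheses without splitting, and more than $B_{13}B_{15}>3\cdot10^{16}$ with splitting.

The next proposition transfers our algorithms to the hypotheses lying between two given ones.

**Proposition 2** *Given $C\succeq_\bot D$, one can construct in polynomial time a bottom clause $\bot'$ and a bijection from $\mathcal L_{\bot'}$ to $\{E: C\succeq_\bot E\succeq_\bot D\}$.*

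*Proof* The variables of $\bot'$ are the blocks of $D$. Its body consists of the literals of $D$ which $C$ does not select. Its head has one position for each block of $C$, and this position holds the block of $D$ containing that block. The bijection expands each head position into the corresponding block of $C$. □

**Definition 4 ($\bot_{G,q}$)** Let $G$ be a graph and $q\ge1$. The clause $\bot_{G,q}$ has a head without arguments and $q$ variables for each edge of $G$. For each vertex it has a body literal with its own predicate symbol, whose arguments are the variables of the incident edges.

Every variable of $\bot_{G,q}$ occurs twice. Since $B_0=B_1=1$ and $B_2=2$, exactly $2^{q\,e(K)}$ hypotheses select a vertex set $K$, where $e(K)$ is the number of edges inside $K$.

**Theorem 1** *Computing $|\mathcal L_\bot|$ is #P-hard, even when the predicate symbols are distinct and every variable occurs twice.*

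*Proof* For $\bot_{G,1}$ the size is $\sum_K2^{e(K)}$. This is the partition function of $G$ with edge matrix $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. The partition function of a symmetric matrix with positive integer entries and rank at least two is #P-hard (Bulatov and Grohe 2005). □

## 4 The zeros of the counting polynomial

In this section we show that $Z_\bot$ has no zeros in a large polydisc. We first consider a single variable with $d$ occurrences, and then combine the variables.

**Definition 5 ($P_d$)** For $d\ge1$ let
$$P_d(z)=\sum_{j=0}^d\binom djB_{d-j}z^j=\frac1e\sum_{k\ge0}\frac{(k+z)^d}{k!}.$$

The second expression follows from Dobiński's formula. We show that the large terms of this series point in nearly the same direction, so that they cannot cancel.

**Lemma 1** *Let $m\ge1$ be an integer and $|z|\le m/2$. Put $v_k=|k+z|^d/k!$, and for $k\ge m$ define real numbers $\ell_k,\delta_k,b_k$ by*
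$$\ell_k+\mathrm i\,\delta_k=d\int_k^{k+1}\frac{\mathrm dt}{t+z},\qquad b_k=e^{\ell_k}.$$
*Then $\ell_k\ge0$ and $(k+1)v_{k+1}=b_kv_k$. Moreover, $P_d(z)\ne0$ whenever*
$$\sum_{k<m}v_k+\frac12\sum_{k\ge m}b_kv_k\delta_k^2<\sum_{k\ge m}v_k.\tag{1}$$

*Proof* The identity holds because $b_k=|k+1+z|^d/|k+z|^d$. Write $z=x+\mathrm iy$. For $t\ge m$ we have $t+x\ge m/2\ge|y|$. Hence
$$\operatorname{Re}\frac1{t+z}=\frac{t+x}{(t+x)^2+y^2}$$
is positive and non-increasing in $t$. So $\ell_k\ge0$ and $b_k$ is non-increasing.

Let $S=\sum_{k\ge m}v_k$, and consider the distribution $p_k=v_k/S$ on the integers $k\ge m$. Put $\varphi_k=d\arg(k+z)$, so that $\varphi_{k+1}-\varphi_k=\delta_k$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}_p\varphi=\sum_{j<l}p_jp_l(\varphi_l-\varphi_j)^2\le\sum_k\delta_k^2\sum_{j\le k<l}p_jp_l\,(l-j).$$
Fix $k$ and let $F=\sum_{j\le k}p_j$. The identity and the monotonicity of $b$ give
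$$\sum_{l>k}lp_l=\sum_{l\ge k}b_lp_l\le b_k(1-F+p_k),\qquad \sum_{j\le k}jp_j\ge\sum_{j<k}b_jp_j\ge b_k(F-p_k).$$
The inner sum above equals $F\sum_{l>k}lp_l-(1-F)\sum_{j\le k}jp_j$, and is therefore at most $b_kp_k$. Thus $\operatorname{Var}_p\varphi\le\sum_kb_kp_k\delta_k^2$.

Let $\bar\varphi$ be the mean of $\varphi$. Since $\cos\theta\ge1-\theta^2/2$,
$$\Big|\sum_{k\ge m}\frac{(k+z)^d}{k!}\Big|\ge\sum_{k\ge m}v_k\cos(\varphi_k-\bar\varphi)\ge S-\frac12\sum_{k\ge m}b_kv_k\delta_k^2 .$$
Under (1), this exceeds the total modulus of the terms with $k<m$. □

**Lemma 2** *If $d\ge2$ and $|z|\le1$, then $P_d(z)\ne0$.*

*Proof* The cases $2\le d\le6$ are verified in Appendix A. For $d\ge7$ we apply Lemma 1 with $m=4$. For $t\ge4$,
$$\frac{|\operatorname{Im}\frac1{t+z}|}{\operatorname{Re}\frac1{t+1+z}}=\frac{|y|}{|t+z|}\cdot\frac{|t+1+z|}{|t+z|}\cdot\frac{|t+1+z|}{t+1+x}\le\frac1t\cdot\frac t{t-1}\cdot\frac5{\sqrt{24}} .$$
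The bounds on the first and third factors use $|\sin\arg(s+z)|\le1/s$ for real $s>1$. Integration gives $\delta_k^2\le\frac{25}{24}\ell_{k+1}^2/(k-1)^2$.

Now $\ell^2\le4e^{-2}e^\ell$ for $\ell\ge0$, and $b_kb_{k+1}v_k=(k+1)(k+2)v_{k+2}$. Hence for $k\ge4$,
$$b_kv_k\delta_k^2\le\frac{25}{6e^2}\,\frac{(k+1)(k+2)}{(k-1)^2}\,v_{k+2}\le\frac{125}{9e^2}\,v_{k+2}\le2v_{k+2}.$$
So (1) holds provided that $v_0+v_1+v_2+v_3<v_4+v_5$.

A real Möbius map with its pole outside the closed unit disc sends that disc onto a disc symmetric about the real axis. Its maximum modulus there is thus attained at $z=1$ or $z=-1$. We apply this to $(k+z)/(4+z)$ for $k\le3$, and to $(4+z)/(5+z)$. For $d\ge7$ we obtain
$$\frac{v_0+v_1+v_2+v_3}{v_4}\le24\left(\tfrac13\right)^7+24\left(\tfrac25\right)^7+12\left(\tfrac35\right)^7+4\left(\tfrac45\right)^7<1.3,$$
whereas $(v_4+v_5)/v_4\ge1+\frac15\left(\frac65\right)^7>1.7$. □

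**Lemma 3** *For all sufficiently large $d$, if $|z|\le d^{1/4}$ then $P_d(z)\ne0$.*

*Proof* Let $\rho=d^{1/4}$ and apply Lemma 1 with $m=\lceil4d^{5/6}\rceil\ge3\rho$. For $t\ge m$ we have $|\operatorname{Im}\frac1{t+z}|\le\rho/(t-\rho)^2\le4\rho/t^2$. Hence for $k\ge m$,
$$b_kv_k\delta_k^2=(k+1)\delta_k^2\,v_{k+1}\le\frac{32d^2\rho^2}{k^3}\,v_{k+1}\le v_{k+1}.$$
So (1) holds provided that $\sum_{k<m}v_k<v_m$. For $1\le j\le m$,
$$\left|\frac{m-j+z}{m+z}\right|=\left|1-\frac jm+\frac{jz}{m(m+z)}\right|\le1-\frac j{2m}.$$
Therefore $v_{m-j}/v_m\le(me^{-d/(2m)})^j$. The base tends to zero as $d\to\infty$, so the sum over $j$ is eventually less than one. □

**Theorem 2** *There is an absolute constant $c>0$ such that $P_d(z)\ne0$ for all $d\ge1$ and all $|z|<d^c$.*

*Proof* For $d=1$ we have $P_1(z)=1+z$. By Lemma 3, any $c\le1/4$ serves for all but finitely many $d\ge2$. By Lemma 2, the finitely many zeros of the remaining polynomials have modulus greater than one. A sufficiently small $c$ therefore serves for these as well. □

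We fix such a $c$ for the rest of the paper. The next lemma is the contraction of Asano (1970).

**Lemma 4** *If $\alpha+\beta z+\beta'z'+\omega zz'\ne0$ for all $|z|<r$ and $|z'|<r'$, then $\alpha+\omega x\ne0$ for all $|x|<rr'$.*

*Proof* We have $\alpha\neq0$, and we may assume $\omega\ne0$. Substituting $z=rt$ and $z'=r't$ gives a quadratic with no root in $|t|<1$. The product of its roots is $\alpha/(\omega rr')$, so $|\alpha|\ge|\omega|rr'$. □

**Definition 6 (Sharing number)** The *sharing number* of the body literal $L_i$ is $D_i=\prod_ud_u^{\,a_{ui}}$. The literal is *isolated* if $D_i=1$.

**Theorem 3 (Lee–Yang theorem for $\mathcal L_\bot$)** *For every bottom clause, $Z_\bot(x_1,\dots,x_n)\ne0$ whenever $|x_i|<D_i^{\,c}$ for all $i$.*

*Proof* Give each position $o$ an indeterminate $z_o$. For each variable $u$ let
$$Q_u=\sum_S B_{d_u-|S|}\prod_{o\in S}z_o,$$
where $S$ ranges over the sets of positions holding $u$. This polynomial is symmetric and equals $P_{d_u}(z)$ when all its indeterminates equal $z$. By Theorem 2 and Remark 3(a), $\prod_uQ_u$ is non-zero when $|z_o|<d_u^{\,c}$ for every $u$ and every position $o$ holding $u$.

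Set $z_o=0$ for the positions of the head. For each body literal $L_i$, merge the indeterminates of its positions into a single $x_i$ by repeated use of Lemma 4, with all other indeterminates held fixed in their discs. This retains exactly the monomials containing all or none of the positions of $L_i$. The radii multiply to $D_i^{\,c}$. If $L_i$ has no positions, multiply by $1+x_i$ instead. The resulting polynomial is $Z_\bot$. □

In particular, all zeros of the length polynomial $\sum_{(K,\pi)}\lambda^{|K|}=\lambda^nZ_\bot(1/\lambda,\dots,1/\lambda)$ satisfy $|\lambda|\le1$. This radius is best possible, since an isolated literal contributes the factor $1+\lambda$.

## 5 Approximating the size of the lattice

In this section we approximate $\log Z_\bot$ by a truncated power series, following Barvinok (2016) and Patel and Regts (2017). The terms of the series are indexed by connected sets of literals. A literal with many neighbours lies in many such sets, but Theorem 3 also gives it a large radius. We show that these two effects balance.

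Deleting an isolated literal halves $|\mathcal L_\bot|$ and changes no other sharing number. We therefore assume in this section that no literal is isolated.

**Definition 7 (Cost)** Let $k_i=\lfloor\log_2D_i\rfloor\ge1$. The *cost* of $S\subseteq[n]$ is $k(S)=\sum_{i\in S}k_i$. Distinct $i,j\in[n]$ are *adjacent*, written $i\sim j$, if $L_i$ and $L_j$ share a variable.

**Lemma 5** *There are at most $n\,11^m$ non-empty connected sets of cost at most $m$.*

*Proof* At most $k_i$ variables $u$ of $L_i$ have $d_u\ge2$. Each of them occurs in at most $d_u$ body literals $L_j$, and these have $D_j\ge d_u$. Hence $\sum_{j\sim i}1/D_j\le k_i$.

Let $T_i^h$ be the sum of $11^{-k(S)}$ over the trees in the adjacency graph with root $i$ and height at most $h$, where $S$ is the vertex set of the tree. Put $T_i^{-1}=0$. We claim that $T_i^h\le1/D_i$. Indeed, by induction on $h$,
$$T_i^{h}\le11^{-k_i}\prod_{j\sim i}(1+T_j^{h-1})\le(e/11)^{k_i}\le4^{-k_i}\le1/D_i .$$
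Every connected set has a spanning tree. So at most $11^m$ connected sets of cost at most $m$ contain $i$. □

**Theorem 4** *There is a deterministic algorithm which, given a bottom clause of size $N$ and $0<\varepsilon<1$, approximates $|\mathcal L_\bot|$ within a factor $e^{\pm\varepsilon}$ in time $(N/\varepsilon)^{O(1)}$.*

*Proof* Let $p(t)=Z_\bot(t^{k_1},\dots,t^{k_n})/W(\emptyset)$. Then $p(0)=1$ and $|\mathcal L_\bot|=W(\emptyset)p(1)$. The degree $\Delta$ of $p$ is at most $N\log_2N$. By Theorem 3, every zero $\zeta$ of $p$ has $|\zeta|\ge2^c$. Therefore
$$\log p(t)=\sum_{j\ge1}\gamma_jt^j,\qquad |\gamma_j|=\frac1j\Big|\sum_\zeta\zeta^{-j}\Big|\le\Delta\,2^{-cj}.$$
For some $m=O(\log(N/\varepsilon))$, the sum $\gamma_1+\dots+\gamma_m$ is thus within $\varepsilon/2$ of $\log p(1)$. It remains to compute these coefficients.

For $S\subseteq[n]$ let $Y_S$ be $Z_\bot/W(\emptyset)$ with $x_j=0$ for all $j\notin S$. Consider the formal power series
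$$\Phi_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log Y_T .$$
By inclusion and exclusion, $\Phi_S$ consists of the terms of $\log Y_{[n]}$ whose set of indeterminates is exactly $\{x_i:i\in S\}$.

Suppose that $S$ splits into non-empty parts $S_1,S_2$ with no adjacency between them. Then the product defining $W$ gives $Y_S=Y_{S_1}Y_{S_2}$, and so $\Phi_S=0$. Also, after the substitution $x_i=t^{k_i}$, the series $\Phi_S$ is divisible by $t^{k(S)}$. Hence only connected sets of cost at most $m$ contribute to $\gamma_1,\dots,\gamma_m$.

By Lemma 5 there are polynomially many such sets. They can be listed by starting from singletons and adding one adjacent literal at a time. Each has at most $m$ elements, so its series modulo $t^{m+1}$ can be computed in exact rational arithmetic in time $4^m(Nm)^{O(1)}$. The algorithm evaluates $W(\emptyset)\exp(\gamma_1+\dots+\gamma_m)$ within a factor $e^{\pm\varepsilon/2}$ and returns the result. □

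## 6 Uniform sampling from the lattice

By Proposition 1, it is enough to draw the set of omitted literals from the distribution $\mu(A)=W(A)/|\mathcal L_\bot|$ and then to split each variable uniformly. In this section we show that a simple random walk converges rapidly to $\mu$, and we turn it into an exact sampler. We assume $n\ge1$ and write $A+i$ and $A-i$ for $A\cup\{i\}$ and $A\setminus\{i\}$.

**Definition 8 (Literal walk)** An *update* consists of a uniform $i\in[n]$ and an independent uniform $U\in[0,1]$. It sends $A$ to $A+i$ if
$$U<\frac{W(A+i)}{W(A+i)+W(A-i)},$$
and to $A-i$ otherwise. The *literal walk* applies independent updates.

The walk is reversible with respect to $\mu$. Its transition operator is an average of orthogonal projections, so its eigenvalues are non-negative.

For $0<s<1$ let $\mu_s(A)$ be the distribution proportional to $W(A)s^{|A|}$, and let $X_i$ be the indicator of $i\in A$. Put $w_i=\ln D_i$ and $\kappa=2/c+2$. We first bound the influence of one literal on all the others.

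**Lemma 6** *Under $\mu_s$, let $I_{ij}=\Pr(X_j=1\mid X_i=1)-\Pr(X_j=1\mid X_i=0)$. Then*
$$\sum_{j\ne i}|I_{ij}|\,w_j\le\kappa s\,w_i .$$

*Proof* Write $Z_\bot=Z_0+x_iZ_1$, where $Z_0$ and $Z_1$ do not involve $x_i$. Then $Z_1$ is the counting polynomial of $\bot$ with $L_i$ deleted. Let $w'_j\le w_j$ be the logarithms of the sharing numbers in that clause. Let $\sigma_j$ be the sign of $I_{ij}$. For complex $|\tau|<1$ and $j\ne i$ put
$$x_j=s+c\,\sigma_jw'_j\tau .$$
Then $|x_j|<1+cw'_j\le e^{cw'_j}\le e^{cw_j}$.

We apply Theorem 3 to both clauses. It gives $Z_1\ne0$, and $Z_0+x_iZ_1\ne0$ for all $|x_i|<1$. Hence $|Z_0/Z_1|\ge1$. So $g(\tau)=\log(Z_0/Z_1)$, with $g(0)$ real, is analytic in the unit disc and has non-negative real part.

Remark 2 gives $W(A)\le D_iW(A+i)$, and therefore $g(0)\le w_i$. At the point $(s,\dots,s)$ we have $s\,\partial_j\log Z_b=\Pr(X_j=1\mid X_i=b)$ for $b=0,1$. Thus $g'(0)=-(c/s)\sum_{j\neq i}|I_{ij}|w'_j$, and Remark 3(b) yields
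$$\sum_{j\ne i}|I_{ij}|\,w'_j\le(2/c)\,s\,w_i.\tag{2}$$

Next, let $u$ range over the variables with $0<a_{ui}<d_u$. Then
$$\sum_{j\ne i}(w_j-w'_j)\le\sum_u(d_u-a_{ui})\ln\frac{d_u}{d_u-a_{ui}}\le\sum_ua_{ui}\le\frac{w_i}{\ln2}\le2w_i.\tag{3}$$
Since $W(A+j)\le W(A-j)$, both conditional probabilities in $I_{ij}$ lie in $[0,s]$. So $|I_{ij}|\le s$, and the lemma follows by adding $s$ times (3) to (2). □

**Lemma 7** *Under $\mu_s$, let $p_i=\Pr(X_i=1)$. Then every real function $f$ satisfies*
$$\sum_i\frac{\operatorname{Cov}(f,X_i)^2}{p_i}\le(1+\kappa s)\operatorname{Var}f .$$

*Proof* The best constant in this inequality is the largest eigenvalue of the Gram matrix of the vectors $(X_i-p_i)/\sqrt{p_i}$ in $L^2(\mu_s)$. That matrix is similar to the matrix $\Psi_{ij}=\operatorname{Cov}(X_i,X_j)/p_i$. We have $\Psi_{ii}=1-p_i$ and $\Psi_{ij}=(1-p_i)I_{ij}$ for $j\ne i$.

The indicator of an isolated literal is independent of the other indicators, and contributes the eigenvalue $1-p_i$. On the remaining indices the vector $w$ is positive, and Lemma 6 gives $\sum_j|\Psi_{ij}|w_j\le(1+\kappa s)w_i$. Hence the spectral radius of $\Psi$ is at most $1+\kappa s$. □

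The passage from such a covariance bound to a spectral gap follows Chen and Eldan (2022) and Chen et al. (2025, Theorem 1.16 and Lemma 1.18). We include the calculation.

**Theorem 5** *For every bottom clause, the literal walk has spectral gap at least $e^{-\kappa}/(2n)$.*

*Proof* Fix $f$. For $T\subseteq[n]$ and $0\le s\le1$, give each $A\supseteq T$ the weight $\mu(A)s^{|A\setminus T|}$. Let $M_T(s)$ be the total weight. Let $g_T(s)$ and $\operatorname{Var}_Tf$ be the mean and variance of $f$ under the normalised weights. Since $\sum_{T\subseteq A}(1-s)^{|T|}s^{|A\setminus T|}=1$, we may define
$$V(s)=\sum_T(1-s)^{|T|}M_T\operatorname{Var}_Tf=\mathbb E_\mu f^2-\sum_T(1-s)^{|T|}M_Tg_T^2 .$$
This function is smooth on $[0,1]$, with $V(0)=0$ and $V(1)=\operatorname{Var}_\mu f$.

We have $M_T'=\sum_{i\notin T}M_{T+i}$ and $(M_Tg_T)'=\sum_{i\notin T}M_{T+i}g_{T+i}$. It follows that
$$(M_Tg_T^2)'=\sum_{i\notin T}M_{T+i}\,(2g_Tg_{T+i}-g_T^2).$$
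Differentiating the factors $(1-s)^{|T|}$ as well, and re-indexing those terms, gives
$$V'(s)=\sum_T(1-s)^{|T|}\sum_{i\notin T}M_{T+i}\,(g_{T+i}-g_T)^2.\tag{4}$$

For $0<s<1$, the normalised weights for $T$ are the distribution $\mu_s$ of the clause obtained by deleting the literals in $T$. In that distribution $p_i=sM_{T+i}/M_T$ and $\operatorname{Cov}(f,X_i)=p_i(g_{T+i}-g_T)$. By Lemma 7, the inner sum in (4) is at most $(1/s+\kappa)M_T\operatorname{Var}_Tf$.

Hence $V'\le(1/s+\kappa)V$, so $e^{-\kappa s}V(s)/s$ is non-increasing. Comparing $s=1$ with $s\to0$ and using (4), we obtain
$$e^{-\kappa}\operatorname{Var}_\mu f\le V'(0)=\sum_T\sum_{i\notin T}\mu(T+i)\,(f(T+i)-f(T))^2 .$$
For the literal walk, the right-hand side of the inequality in Remark 4 is this same sum with $\mu(T+i)$ replaced by
$$\frac1n\cdot\frac{\mu(T)\mu(T+i)}{\mu(T)+\mu(T+i)} .$$
This is at least $\mu(T+i)/(2n)$, because $\mu(T)\ge\mu(T+i)$. □

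We now apply coupling from the past (Propp and Wilson 1996). The algorithm does not need the value of $c$.

**Algorithm 1** (Uniform hypothesis)

1. Let $R_1,R_2,\dots$ be independent updates, each generated when first needed and then kept.
2. For $T=1,2,4,\dots$, apply $R_T,R_{T-1},\dots,R_1$ in this order to $\emptyset$ and to $[n]$. Stop when both results are the same set $A$.
3. For each variable $u$, choose a uniform partition of its positions outside the literals in $A$. Let $\pi$ be the union of these partitions.
4. Return $([n]\setminus A,\pi)$.

**Theorem 6** *For every bottom clause, Algorithm 1 returns an exactly uniform element of $\mathcal L_\bot$. The expected number of updates applied is $O(n\log|\mathcal L_\bot|)=O(nN\log N)$, with an absolute implied constant. The expected running time is polynomial in $N$.*

*Proof* For $i\notin A$ we have $W(A+i)/W(A)=\prod_uB_{r_u-a_{ui}}/B_{r_u}$, where $r_u=d_u-a_u(A)$. By Remark 2, this ratio does not decrease as $A$ grows. Hence every update preserves inclusion.

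When step 2 stops, the composition $R_1\circ\dots\circ R_T$ therefore sends every set to $A$, and so does every longer composition. Each composition of fixed length preserves $\mu$ in distribution. It follows that $A$ has distribution $\mu$, provided that step 2 stops almost surely. By Proposition 1 the output is then uniform.

For fixed $T$, the two results in step 2 are nested. The probability that they differ is thus at most the difference of their expected sizes. Since $\min\mu\ge1/|\mathcal L_\bot|$, Remark 4 and Theorem 5 bound this difference by
$$n\,|\mathcal L_\bot|^{1/2}\exp\!\big(-e^{-\kappa}T/(2n)\big).$$
So step 2 stops almost surely. Summing over the powers of two, and using $|\mathcal L_\bot|\ge2^n$, gives the stated number of updates.

An update takes expected polynomial time when the bits of $U$ are drawn as needed. In step 3, the block containing a given one of $k$ positions receives $j$ further positions with probability $\binom{k-1}jB_{k-1-j}/B_k$. These are chosen uniformly, and the remaining positions are partitioned recursively. □

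## 7 Mode declarations and length bounds

Practical systems search only a part of $\mathcal L_\bot$. In this section we examine the two usual restrictions. Mode declarations mark every position as an input ($+$) or an output ($-$).

**Definition 9 ($\mathcal L_\bot(M)$)** A hypothesis is in $\mathcal L_\bot(M)$ if every input position in its body shares a block with an input position of the head or with an output position of an earlier body literal.

Progol also bounds the depth of variables. In the cases below the input–output chains have bounded length, and we take the depth bound large enough to exclude nothing.

**Proposition 3** *Suppose that every variable of $\bot$ which occurs as a body input has exactly one position that is not a body input, and that this is an input position of the head. Then $\mathcal L_\bot(M)$ can be counted and sampled as in Theorems 4 and 6.*

*Proof* A hypothesis is in $\mathcal L_\bot(M)$ exactly when each of its body inputs lies in the block of the corresponding head position. Deleting all body input positions from $\bot$ therefore gives a clause $\bot'$ and a bijection between $\mathcal L_{\bot'}$ and $\mathcal L_\bot(M)$. □

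This covers declarations such as $\mathrm{active}(+\mathrm{drug})$ with $\mathrm{bond}(+\mathrm{drug},-\mathrm{atom},-\mathrm{atom})$. The situation changes when outputs can be used as inputs.

**Theorem 7** *There are a fixed set $M$ of mode declarations and a constant $\epsilon>0$ such that the following hold for the bottom clauses constructed from $M$ with depth bound 3.*

1. *It is NP-hard to approximate $|\mathcal L_\bot(M)|$ within a factor $2^{\epsilon n}$.*
2. *Unless NP = RP, no polynomial-time algorithm samples from $\mathcal L_\bot(M)$ within total variation distance $1/2$ of uniform.*

*Proof* For a cubic graph $G$ on $\nu$ vertices, let $\mathrm{opt}$ be the size of a maximum cut. There is an $\eta>0$ for which it is NP-hard, given $G$ and $t$, to distinguish $\mathrm{opt}\ge t$ from $\mathrm{opt}\le t-\eta\nu$ (Berman and Karpinski 1999). Fix integers $k>26/\eta$ and $r$ with $27^k\le2^r<2\cdot27^k$.

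Let $M$ have the head mode $h(+x)$ and the following body modes, all with unlimited recall:
$$a(+x,-y),\qquad g(\underbrace{+y,\dots,+y}_{r},-z,-z,-z),\qquad b_1(+z),\ \dots,\ b_{2k}(+z).$$
The bottom clause has head $h(X)$. Its body lists, in this order:

- $a(X,Y_{vj})$ for every vertex $v$ and $j\in[r]$;
- $g(Y_{v1},\dots,Y_{vr},Z_e,Z_{e'},Z_{e''})$ for every vertex $v$, where $e,e',e''$ are its edges;
- $b_j(Z_e)$ for every edge $e$ and $j\in[2k]$.

Progol constructs this clause when the example and the background facts are these atoms with distinct constants in place of the variables. We have $n=(r+1+3k)\nu$, and we put $\epsilon=1/(r+1+3k)$.

We count the hypotheses in $\mathcal L_\bot(M)$ which select the $g$-literals of exactly the vertices in a set $S$.

- For $v\in S$, all $r$ of its $a$-literals are required. For $v\notin S$ they can be selected in $2^r$ ways. Neither $X$ nor any $Y_{vj}$ can be split.
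- If an edge $e$ has no end in $S$, none of its $b$-literals can be selected.
- If $e$ has one end in $S$, its $b$-literals can be selected in $2^{2k}$ ways.
- If $e$ has both ends in $S$, the two output positions of $Z_e$ are either joined or split. These cases give $2^{2k}$ and $3^{2k}$ possibilities respectively.

The number of these hypotheses is therefore
$$F(S)=2^{r(\nu-|S|)}\,4^{k\,\mathrm{cut}(S)}\,(4^k+9^k)^{e(S)}.$$
Since $3|S|=\mathrm{cut}(S)+2e(S)$ and $e(S)\le3\nu/2$,
$$1\le\frac{F(S)}{27^{k\nu}(4/3)^{k\,\mathrm{cut}(S)}}\le2^{3\nu}.$$
With $F^*=27^{k\nu}(4/3)^{k\,\mathrm{opt}}$ we get $F^*\le|\mathcal L_\bot(M)|\le2^{4\nu}F^*$. An estimate within a factor $2^{\epsilon n}=2^\nu$ thus determines $\mathrm{opt}$ with error at most
$$\frac{5\nu}{k\log_2(4/3)}\le\frac{13\nu}k<\frac{\eta\nu}2 .$$
This proves the first claim.

The sets with $\mathrm{cut}(S)<\mathrm{opt}-13\nu/k$ together account for at most $2^{4\nu}2^{-5\nu}F^*$ hypotheses. Suppose that $\mathrm{opt}\ge t$. A sampler as in the second claim would then produce a cut larger than $t-\eta\nu$ with probability at least $1/2-2^{-\nu}\ge1/4$. In the other case no such cut exists. This would give NP = RP. □

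*Remark 5* The hardness depends neither on variable splitting nor on literals with several inputs. If splitting is forbidden, take $r=3k$. Then $F(S)=8^{k\nu}2^{k\,\mathrm{cut}(S)}$, and the same argument applies. To have one input per literal, identify the types $x$ and $y$. Replace the $a$-literals of each vertex by a chain of $2^r-1$ of them, leading from $X$ to the only input of its $g$-literal. The chain has $2^r$ prefixes, so $F(S)$ is unchanged. The depth bound becomes a larger constant.

**Proposition 4** *Given $\bot$ and $l$, it is NP-hard to approximate within a factor 2 the number of hypotheses in $\mathcal L_\bot$ with at most $l$ body literals.*

*Proof* Let $G$ have $\nu$ vertices, take $\bot_{G,q}$ with $q=\nu+3$, and put $H=2^{q\binom l2}$. If $G$ has a clique on $l$ vertices, the number is at least $H$. Otherwise it is at most $2^\nu2^{-q}H=H/8$. □

If both the length and the arity are bounded by constants, there are only polynomially many hypotheses, and these hardness results do not apply.

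## 8 Related work and discussion

The lattice and its connection with partitions are due to Tamaddoni-Nezhad and Muggleton (2009), and Proposition 1 is a direct consequence of their description. Upper bounds on the sizes of ILP hypothesis spaces appear in Muggleton (1995) and Cropper and Morel (2021). Theorem 4 instead estimates the size for a given bottom clause to any required precision.

Srinivasan (2000) and Železný et al. (2006) select random clauses by drawing subsets of a bottom clause and discarding those outside the language. These procedures do not split variables. Theorem 7 and Remark 5 show that, without a length bound and unless NP = RP, no procedure for that task is both efficient and nearly uniform for all mode declarations.

When every variable occurs at most twice, $Z_\bot$ is the partition function of a ferromagnetic two-spin system. Such systems have approximation schemes and fast samplers in wide ranges of parameters (Goldberg et al. 2003; Guo and Lu 2018; Feng et al. 2026), and we claim no improvement in this special case. In general, a variable couples all the literals containing it through one factor of unbounded arity. The deterministic schemes of Yin and Zhang (2026) allow unbounded degree, but are stated for pairwise interactions. The sampler of Chen and Gu (2024) allows larger factors, but requires their values to be log-concave, whereas the Bell numbers are log-convex.

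Theorems on zeros of partition functions begin with Lee and Yang (1952). The combination of Asano contraction with the Grace–Walsh–Szegő theorem in Theorem 3 follows Ruelle (1999); see also Guo et al. (2021). The new input is Theorem 2. The values of $P_d$ at non-negative integers are the $r$-Bell numbers (Mező 2011). The $P_d$ form an Appell sequence, but the results of Boyer and Goh (2008) on zeros of such sequences assume a generating function with a zero, and $\exp(e^t-1)$ has none. The variance bound in Lemma 1 is a known Poincaré inequality for birth and death chains (see Caputo et al. 2009), applied here to the phases of Dobiński's series.

Charging a logarithmic cost for high degree, as in Definition 7, has a precedent in Li et al. (2013). Bounds on influences were derived from zero-freeness by Alimohammadi et al. (2021) and Chen et al. (2021). In Lemmas 5 and 6 the growth of the radius with $D_i$ is what removes all dependence on degree and arity.

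We have not computed or optimised $c$, so the constants in our running times may be large. We have also not treated the counting of clauses up to renaming or $\theta$-equivalence when predicate symbols repeat (Remark 1).

## 9 Conclusions

We have shown that the lattice bounded by a flattened bottom clause, and each of its intervals, can be counted approximately in deterministic polynomial time and sampled exactly in expected polynomial time. Both algorithms follow from a zero-free region of the counting polynomial. Exact counting is #P-hard, and mode declarations or a length bound given in the input can make even approximate counting NP-hard. It remains open to classify the mode declarations which lie between Proposition 3 and Theorem 7.

## Appendix A: The polynomials $P_2,\dots,P_6$

The table lists coefficients in increasing order of degree.

| $d$ | $P_d(z)$ | $(3-3z+z^2)P_d(z)$ | Sum of moduli of non-constant coefficients |
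|---|---|---|---|
| 2 | 2, 2, 1 | 6, 0, −1, −1, 1 | 3 |
| 3 | 5, 6, 3, 1 | 15, 3, −4, 0, 0, 1 | 8 |
| 4 | 15, 20, 12, 4, 1 | 45, 15, −9, −4, 3, 1, 1 | 33 |
| 5 | 52, 75, 50, 20, 5, 1 | 156, 69, −23, −15, 5, 8, 2, 1 | 123 |
| 6 | 203, 312, 225, 100, 30, 6, 1 | 609, 327, −58, −63, 15, 28, 15, 3, 1 | 510 |

In each row, the constant coefficient of the product exceeds the sum of the moduli of its other coefficients. Hence the product has no zero with $|z|\le1$, and neither has $P_d$.
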